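\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times,amsmath,amssymb,amsthm,booktabs,tcolorbox}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eb}{\mathbf{e}}
\newcommand{\pos}{\mathrm{pos}}
\newcommand{\sem}{\mathrm{sem}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sinc}{sinc}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\Var}{Var}
\newcommand{\summary}[1]{\begin{tcolorbox}[boxsep=0mm,left=2.5mm,right=2.5mm]
\textbf{Summary of the Section:} {\em #1}\end{tcolorbox}}

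\title{Half a Turn and Back Again!\\ Which frequencies do Rotary Positional Encodings learn to use?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Transformers trained with Rotary Positional Encodings (RoPE) use their frequencies unevenly. The lowest ones appear to carry content, and a few bands of high norm form at a place set by the training context $N$. We derive both effects from weight decay, for heads wide enough to leave some frequencies idle. At every local minimum, for any depth and any data, the token-independent part of a key at frequency $g\le\pi/N$ has at most $(1+o(1))\sin(Ng/2)$ times the norm of that key's weights. This bound is sharp. A purely positional frequency must therefore complete half a turn over the training context, and we prove that such frequencies gather in isolated bands. For a head trained on a content score plus any Lipschitz function of distance, we determine the whole limiting spectrum reached by gradient flow. Content goes to the lowest frequencies, and every convex decay creates a band between half a turn and two turns. A linear decay is learnt as a triangle wave, so attention rises again beyond distance $N$, however large the base and also with $p$-RoPE. We prove that rescaling the key bias of the lowest frequencies removes this failure.
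\end{abstract}

\section{Introduction}

RoPE \citep{su} offers each attention head a range of rotation speeds and leaves the choice among them to training. \citet{barbero} examined this choice in Gemma 7B. They found much of the query and key norm at low frequencies, concentrated in distinct bands. They conjectured that the lowest frequencies serve as semantic channels, and proposed $p$-RoPE, which stops rotating them. Later measurements tied the bands to the training context. \citet{oka} found that the base and the training length locate the main band, and that rotation below it can be removed at little cost. When the frequencies are themselves learnt, a dominant positional band appears, with a wavelength of about $2.2$ training contexts \citep{karypis}.

Expressivity does not account for these observations. A very slow rotation represents position well: a constant query and a constant key at right angles give a logit that is almost linear in the distance, far beyond the training context. The open question is why training would pass over this solution, and what it selects in its place.

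We answer this question for wide heads trained with weight decay. The mechanism is as follows. The gradient of the loss, viewed as a function of frequency, cannot change quickly, because training only sees distances up to $N$. Its positional part vanishes at frequency zero, because the softmax ignores constants. It cannot much exceed the weight decay coefficient, or an idle frequency would start to grow. It must reach that coefficient at every purely positional frequency in use. The climb from zero takes half a turn.

\paragraph{Contributions.}
\begin{itemize}
\item In Section~\ref{sec:low}, we prove a sharp \emph{half-turn law} at all local minima, for any depth, data and smooth loss. It gives a precise form of the conjecture that low frequencies are semantic.
\item In Section~\ref{sec:bands}, we show in the same generality that positional frequencies form isolated bands. For targets that add content and distance, we identify the limit of gradient flow, including the location and weight of every band.
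\item In Section~\ref{sec:decay}, we show that every convex decay creates a band in $[\pi/N,4\pi/N)$ and does not extend to long contexts. A linear decay is reflected at distance $N$.
\item In Section~\ref{sec:fix}, we give a reparameterisation under which the same training extends a linear decay to any fixed multiple of $N$.
\end{itemize}

\section{Background}

We fix one causal attention head, in any layer. Training sequences have at most $N+1$ tokens, so relative distances $r=i-j$ lie in $\{0,\dots,N\}$. The inputs of the head are $x_i=(1,z_i)\in\R^n$. The constant coordinate supplies the query and key biases, and $\eb$ denotes its basis vector. We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms.

\subsection{RoPE with weight decay}

A head of dimension $d$ consists of $d/2$ \emph{planes} with frequencies $g_k\in[0,1]$. RoPE with base $\theta$ takes $g_k=\theta^{-2(k-1)/d}$, and $p$-RoPE sets the lowest of these to zero. We identify each plane with $\C$, so that its query and key are $a_k^\top x_i$ and $b_k^\top x_j$ with $a_k,b_k\in\C^n$. The attention coefficients $\alpha_{i,j}$ are the softmax over $j\le i$ of the logits
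\begin{equation}\label{eq:kernel}
x_i^\top F(i-j)\,x_j,\qquad\text{where}\quad F(r)=\sum_k\re\big(e^{\ii g_kr}a_kb_k^*\big).
\end{equation}
We call $F$ the \emph{kernel} of the head. Write $a_k=(a_{k,0},a_k')$ and $b_k=(b_{k,0},b_k')$, with the biases first. The \emph{sweep}, \emph{weight} and \emph{positional share} of plane $k$ are
\[
\xi_k=Ng_k,\qquad w_k=\frac{|a_k|^2+|b_k|^2}{2},\qquad \sigma_k=\frac{|b_{k,0}|}{|b_k|},
\]
with $\sigma_k=0$ if $b_k=0$. The sweep is the angle covered over the training context, so half a turn means $\xi_k=\pi$. If $\sigma_k=1$, all tokens have the same key in plane $k$, as in the positional construction of \citet{barbero}.

With the other parameters held fixed, the training loss is a function $L(F)$ of $F(0),\dots,F(N)$, which we assume twice continuously differentiable. The objective is
\begin{equation}\label{eq:objective}
L(F)+\lambda W,\qquad W=\sum_kw_k,\qquad\lambda>0.
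\end{equation}
Adding one matrix $v\eb^\top$ to every $F(r)$ shifts each row of logits by a constant. Hence
\begin{equation}\label{eq:shift}
L(F+v\eb^\top)=L(F)\qquad\text{for all }v\in\R^n.
\end{equation}

We call the head \emph{stable} if \eqref{eq:objective} has zero gradient and positive semidefinite Hessian in $(a_k,b_k)_k$. At a local minimum of the whole network, every head is stable. Put $\|H\|=\max_{r\le N}\|H(r)\|$, and let $K$ be any number such that, at the head in question,
\[
|DL[H]|\le K\|H\|,\qquad D^2L[H,H]\le K\|H\|^2\qquad\text{for all }H.
\]
We set $\kappa=\max(K/\lambda,3)$.

\subsection{Related works}

Bands of large query and key norm have been documented by \citet{barbero}, \citet{jin}, \citet{jonasson}, \citet{oka} and \citet{karypis}. \citet{chen} connect slowly rotating components with poor extrapolation. The closest explanations start from a postulated criterion for a useful frequency. \citet{jonasson} obtains $Ng<2\pi$ by requiring that a plane never returns to its initial logit. \citet{oka} consider the variation of a sinusoid over the context. \citet{wu} maximise a contrast score among the frequencies that complete \emph{at most} half a turn over the range of the dependencies, and find that the largest is best. In our work, half a turn is a \emph{lower} bound, and it follows from the objective. We know of no earlier derivation of the threshold, or of the discreteness of the bands, from training.

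Other works study what given frequencies can represent, and the conflict between positional and semantic attention \citep{urrutia,liu,wang,wudu}. \citet{cheng} explain attention at fixed offsets through the medium and high frequencies.

Several of our tools are known. Weight decay on a product acts as a nuclear norm penalty, also in attention \citep{kobayashi}, and products of weights favour sparse spectra in linear convolutional networks \citep{gunasekar}. An unused factor certifies the optimality of a local minimum \citep{bach,haeffele}, and Lemma~\ref{lem:stable} is a quantitative version of that argument. The distance between a zero and a maximum of a trigonometric polynomial was bounded by \citet{riesz}, whose interpolation formula also underlies the extremal role of the triangle wave. Proposition~\ref{prop:minimal} adapts the minimal extrapolation of \citet{beurling}, see also \citet{benedetto}, to functions known up to a constant.

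\section{Can the low frequencies be positional?}\label{sec:low}

A head with a single plane has to use that plane for everything. A law of frequency selection therefore needs the head to have alternatives, which we formalise first.

\begin{definition}
Let $0<\epsilon\le1/10$ and $X=12\epsilon^{-1}\ln\kappa$. A plane is \emph{idle} if $\kappa w_k\le\epsilon$. A head has \emph{$\epsilon$-slack} if every closed interval of length $\sqrt\epsilon$ in $[2,X]$ contains the sweep of an idle plane.
\end{definition}

\begin{theorem}[Half-turn law]\label{thm:half}
In a stable head with $\epsilon$-slack, every plane with $Ng_k\le\pi$ satisfies
\[
\sigma_k\le(1+5\epsilon)\,\sin\!\Big(\frac{Ng_k}{2}\Big).
\]
\end{theorem}

The right-hand side involves neither the data, the depth, the base, nor the strength of weight decay. A plane with $Ng_k\ll1$ can have large weight, but almost all of its key weights must read the token. Slack is automatic in wide heads, since a bounded total weight cannot occupy every plane.

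\begin{proposition}[Wide heads have slack]\label{prop:wide}
Consider RoPE or $p$-RoPE with $N\ge X$, whose slowest rotating plane has sweep at most $2$. The head has $\epsilon$-slack whenever
\[
d\ge24\,\epsilon^{-3/2}(1+\kappa W/\epsilon)\ln\kappa\,\ln\theta.
\]
\end{proposition}

The sine cannot be improved at any frequency. One loss attains it at all of them.

\begin{proposition}[Sharpness]\label{prop:sharp}
For every $N$ and $\lambda$ there is a loss, depending only on the attention coefficients, with the following property. For any frequencies and any $w_k\ge0$ with sum $1$, some global minimiser has these weights and has $\sigma_k=|\sin(\xi_k/2)|$ whenever $w_k>0$. One may take $K=2+2\lambda$.
\end{proposition}

The three proofs are in the Appendix (Section~\ref{app:low}), along with a version of the law for heads without biases.

\summary{In a wide head at a local minimum, a purely positional plane completes essentially half a turn or more. Much slower planes have keys determined by content.}

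\section{Where do the bands come from?}\label{sec:bands}

Above half a turn, a wide head has many planes with nearly equal frequencies. We show that the positional ones occupy only a few places.

\begin{theorem}[Positional planes form bands]\label{thm:bands}
For all $\Omega,\delta>0$ there is an $\epsilon>0$, depending on nothing else, such that the following holds. For every stable head with $\epsilon$-slack there is a set $Z\subset[\pi,\infty)$ of at most $0.44\,\Omega$ points such that every plane with $\xi_k\le\Omega$ and $\sigma_k\ge1-\epsilon$ has its sweep within $\delta$ of $Z$.
\end{theorem}

For example, at most five positional bands lie below two full turns, however many planes are there. By Proposition~\ref{prop:sharp}, the condition on $\sigma_k$ cannot be dropped.

\paragraph{Learning content and distance together.}
Theorem~\ref{thm:bands} limits where bands can be. We now show that training produces them. Fix a real matrix $M$ and a Lipschitz function $\varphi:[0,1]\to\R$. The target logits are $z_i^\top Mz_j+\varphi((i-j)/N)$, with kernel
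\[
F^\star(r)=\diag\big(\varphi(r/N),M\big).
\]
The tokens $z_0,\dots,z_N$ are drawn independently from a fixed distribution on a finite vocabulary, with mean zero and invertible covariance. The loss compares the target attention $\alpha^\star$ with that of the head at the last token:
\begin{equation}\label{eq:loss}
L(F)=\mathbb E\ \mathrm{KL}\big(\alpha^\star_{N,\cdot}\,\big\|\,\alpha_{N,\cdot}\big).
\end{equation}

A finite complex measure $\mu$ on $[0,\infty)$ \emph{represents} $\varphi$ if $\re\int e^{\ii\xi t}d\mu(\xi)-\varphi(t)$ is constant on $[0,1]$. Let $\|\varphi\|_A$ be the infimum of the total variations of these measures.

\begin{proposition}\label{prop:minimal}
Exactly one representing measure $\mu_\varphi$ has total variation $\|\varphi\|_A$. It consists of atoms in $[\pi,\infty)$, of which at most $0.44\,\Omega$ lie in $[0,\Omega]$, for every $\Omega$.
\end{proposition}

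We write $f_\varphi(t)=\re\int e^{\ii\xi t}d\mu_\varphi(\xi)$, which is defined for all $t\in\R$. To describe frequency usage, we split $w_k$ into $w_k^\pos=(|a_{k,0}|^2+|b_{k,0}|^2)/2$ and $w_k^\sem=w_k-w_k^\pos$, and put
\[
\nu^\pos=\sum_kw_k^\pos\delta_{\xi_k},\qquad\nu^\sem=\sum_kw_k^\sem\delta_{\xi_k}.
\]
For $m\ge3$, a head is \emph{$m$-dense} if the interval $[0,1/m]$, and every closed interval of length $1/m$ in $[2,m]$, contains the sweeps of at least $m^2$ planes. This forces $N\ge m-1$. RoPE is $m$-dense when $N\ge m$, $\theta\ge3mN$ and $d\ge2m^4\ln\theta$. So is any $p$-RoPE obtained from it by stopping planes of sweep less than $2$.

\begin{theorem}[The learnt spectrum]\label{thm:learn}
With the loss \eqref{eq:loss}, gradient flow on \eqref{eq:objective} converges to a stable head from almost every initialisation. Along any sequence of stable, $m$-dense heads with $\lambda\to0$ and $m\ge\lambda^{-2}$,
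\[
\nu^\sem\to\|M\|_*\,\delta_0\qquad\text{and}\qquad\nu^\pos\to|\mu_\varphi|
\]
weakly, that is, against bounded continuous functions. Moreover, for every fixed $\Lambda\ge1$,
\[
\max_{0\le r\le\Lambda N}\big\|F(r)-\diag\big(f_\varphi(r/N),M\big)\big\|\to0.
\]
\end{theorem}

Every plane is free to mix content and position, yet training separates them. The content weight moves to vanishing sweep. The rest gathers in isolated bands whose queries and keys are constant. An atom of $\mu_\varphi$ at $\zeta$ gives a band at the plane with index $1+\frac d2\log_\theta(N/\zeta)$.

The same spectrum is forced inside a deep network, whatever made the head compute this kernel.

\begin{corollary}\label{cor:deep}
Consider a sequence of stable, $m$-dense heads, for arbitrary networks and losses, with $m\to\infty$ and $\kappa$ bounded. If $\min_v\|F-F^\star-v\eb^\top\|\to0$, then the three limits of Theorem~\ref{thm:learn} hold.
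\end{corollary}

The proofs are in the Appendix (Section~\ref{app:bands}).

\summary{Weight decay confines position to isolated bands. When content and distance add, the bands are the atoms of one measure determined by the task.}

\section{Does a learnt decay extend to longer contexts?}\label{sec:decay}

\citet{barbero} showed that RoPE does not impose decay with distance. Theorem~\ref{thm:learn} tells us what happens when the data asks for it, since $f_\varphi$ describes the trained head at distances it has never seen.

\begin{theorem}[Learnt decay turns back]\label{thm:decay}\leavevmode
\begin{enumerate}
\item[(i)] Let $\varphi(t)=-st$ with $s>0$. Then $\mu_\varphi=\frac{4s}{\pi^2}\sum_{j=1,3,5,\dots}j^{-2}\delta_{j\pi}$, and $f_\varphi$ is the triangle wave of period $2$ that equals $s(\frac12-|t|)$ on $[-1,1]$.
\item[(ii)] Let $\varphi$ be Lipschitz, convex, non-increasing and not constant, with mean $\bar\varphi$. Then $|\mu_\varphi|$ has an atom in $[\pi,4\pi)$ of mass at least $(\bar\varphi-\varphi(1))/13$. For every $\Lambda>0$,
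\[
\frac1\Lambda\int_1^{1+\Lambda}f_\varphi\ \ge\ \int_0^1f_\varphi-\frac{2(\varphi(0)-\bar\varphi)}{\pi\Lambda}.
\]
\end{enumerate}
\end{theorem}

Case (i) is the linear bias of ALiBi \citep{press}. A fraction $8/\pi^2\approx81\%$ of the positional weight goes to one band of wavelength $2N$. The head fits the target on the training range, and then scores distance $N+r$ as if it were $N-r$. Take $M=0$ and a sequence of length $2N$. In the limit, the head gives half of its attention to the older half of the sequence, where the continued linear decay would give $1/(1+e^s)$. Raising the base and using $p$-RoPE both leave this limit unchanged.

Case (ii) covers exponential and power-law decay at any rate. Even a short-range preference creates a band on the scale of the whole context. Over a long range of unseen distances, the average logit is asymptotically at least its average over the training range.

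\subsection{Rescaling the key bias at the lowest frequencies}\label{sec:fix}

The failure comes from a difference in cost. A slope $s$ needs weight about $s/\xi$ in a plane of small sweep $\xi$, but only $s/2$ as a triangle wave. We can reverse this preference. In \emph{rescaled RoPE}, the key of plane $k$ is
\[
c(\xi_k)\,b_{k,0}+b_k'^\top z_j,\qquad c(\xi)=\max(1,\pi/\xi),
\]
and weight decay still acts on $a_k$ and $b_k$. Only planes slower than half a turn are affected, and the head can represent the same functions as before.

\begin{theorem}\label{thm:fix}
Let $\varphi(t)=-st$ with $s>0$, let all $g_k>0$, and use rescaled RoPE with the loss \eqref{eq:loss}. Gradient flow converges to a stable head from almost every initialisation. Along any sequence of stable, $m$-dense heads with $\lambda\to0$ and $m\ge\lambda^{-2}$, and for every fixed $\Lambda\ge1$,
\[
\min_v\max_{0\le r\le\Lambda N}\big\|F(r)-v\eb^\top-\diag(-sr/N,M)\big\|\to0.
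\]
\end{theorem}

The term $v\eb^\top$ does not affect attention. Every coefficient is therefore within a factor $1+o(1)$ of its target, on all sequences of length up to $\Lambda N$. Table~\ref{tab} compares the encodings, and the proofs are in the Appendix (Section~\ref{app:decay}).

\begin{table}[h]
\centering
\caption{Parts of the target that the trained head extends to a fixed multiple of $N$.}\label{tab}
\begin{tabular}{lccc}
\toprule
&RoPE&$p$-RoPE&Rescaled RoPE\\\midrule
Content&yes&yes&yes\\
Linear decay&no&no&yes\\\bottomrule
\end{tabular}
\end{table}

\summary{A trained head builds decay from bands that turn back outside the training context. Making the slow key biases cheaper lets it learn a linear decay that continues.}

\section{Conclusion}

We derived the division between semantic and positional frequencies from the training objective. For wide heads, the dividing point is half a turn over the training context, at any depth and for any data. The same argument confines positional planes to isolated bands. When content and distance add, it determines the trained head at unseen distances as well. This exposes a failure of length generalisation in heads that can represent a solution that extends, and a change of parameterisation that makes training select it.

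\appendix
\section{Proofs}

We say that a function has \emph{type $\tau$} if it is entire, of exponential type at most $\tau$, and bounded on $\R$. Besides the Paley--Wiener theorem, we use three classical facts \citep[Chapters 6, 7 and 11]{boas}.
\begin{enumerate}
\item[(F1)] If $f$ has type $\tau$ and $|f|\le B$ on $\R$, then $|f(z)|\le Be^{\tau|\im z|}$ on $\C$. In particular, such functions form a normal family.
\item[(F2)] If $f$ is also real on $\R$, then $f'^2+\tau^2f^2\le\tau^2B^2$ on $\R$ \citep{duffin}.
\item[(F3)] If $S$ has type $1$ and $S\ge0$ on $\R$, then $S=|Q|^2$ on $\R$ for some $Q$ of type $1/2$ (Akhiezer).
\end{enumerate}

\subsection{Can the low frequencies be positional?}\label{app:low}

\begin{lemma}\label{lem:angle}
Let $h$ be $\C^n$-valued, of type $\tau$, with $|h|\le B$ on $\R$. Then $\arcsin(|h|/B)$ is $\tau$-Lipschitz on $\R$. In particular, $|h|$ is $\tau B$-Lipschitz.
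\end{lemma}
\begin{proof}
For a unit vector $u$, the function $f=\re(u^*h)$ on $\R$ extends to a function of type $\tau$. By (F2), $\arcsin(f/B')$ has derivative at most $\tau$ in absolute value for each $B'>B$. Let $B'\downarrow B$ and take the supremum over $u$.
\end{proof}

We next write the gradient as a function of the sweep. Put
\[
G(r)=-\frac1\lambda\frac{\partial L}{\partial F(r)},\qquad
\langle G,H\rangle=\sum_{r=0}^N\operatorname{tr}\big(G(r)^\top H(r)\big),\qquad
T(\xi)=\sum_{r=0}^NG(r)e^{-\ii\xi r/N}.
\]
For $u,v\in\C^n$ and $\xi\in\R$, the kernel $H(r)=\re(e^{\ii\xi r/N}uv^*)$ satisfies
\begin{equation}\label{eq:pair}
\langle G,H\rangle=\re\big(u^*T(\xi)v\big),\qquad\|H\|\le|u||v|.
\end{equation}
Thus $\|T(\xi)\|\le\kappa$ on $\R$. The function $e^{\ii\xi/2}T(\xi)$ has type $1/2$, and $T(-\xi)=\overline{T(\xi)}$ for real $\xi$. Differentiating \eqref{eq:shift} gives $T(0)\eb=0$.

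\begin{lemma}\label{lem:stable}
A stable head satisfies $W=\langle G,F\rangle$ and, for every $k$,
\[
\sigma_k\le|T(\xi_k)\eb|,\qquad\|T(\xi_k)\|\le1+2\kappa w_k.
\]
\end{lemma}
\begin{proof}
By \eqref{eq:pair}, the gradient vanishes exactly when $T(\xi_k)b_k=a_k$ and $T(\xi_k)^*a_k=b_k$ for all $k$. Hence $|a_k|^2=a_k^*T(\xi_k)b_k=|b_k|^2=w_k$. Summing over $k$ gives $W=\langle G,F\rangle$. Also $b_{k,0}=(T(\xi_k)\eb)^*a_k$, which gives the bound on $\sigma_k$.

Choose unit vectors with $u^*T(\xi_k)v=\|T(\xi_k)\|$, and move plane $k$ to $(a_k+tu,b_k+tv)$. The kernel becomes $F+tH_1+t^2H_2$, where $\|H_1\|\le2\sqrt{w_k}$ and $\langle G,H_2\rangle=\|T(\xi_k)\|$. The coefficient of $t^2$ in the objective is non-negative, so
\[
0\le DL[H_2]+\tfrac12D^2L[H_1,H_1]+\lambda\le-\lambda\|T(\xi_k)\|+2Kw_k+\lambda.\qedhere
\]
\end{proof}

Lemma~\ref{lem:stable} bounds $T$ by about $1$ only at idle planes, and slack provides these only in $[2,X]$. A window turns this into a bound on the whole line. With $\sinc y=(\sin y)/y$, set
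\[
\ell=\lceil\ln\kappa\rceil,\qquad U(\xi)=\sinc^\ell\!\Big(\frac{\epsilon\xi}{2\ell}\Big),\qquad h(\xi)=U(\xi)\,e^{\ii\xi/2}\,T(\xi)\eb.
\]
Then $h$ has type $\tau=(1+\epsilon)/2\le0.55$, and $|h|$ is even. From $\sinc y\ge1-y^2/6$ and Bernoulli's inequality,
\begin{equation}\label{eq:window}
1-\epsilon^2\xi^2/24\le U(\xi)\le1\qquad\text{for }|\epsilon\xi|\le4.
\end{equation}

\begin{lemma}\label{lem:window}
In a stable head with $\epsilon$-slack, $|h|\le1+3\epsilon$ on $\R$.
\end{lemma}
\begin{proof}
For $|\xi|\ge X$ we have $|\xi|\ge6\ell/\epsilon$, so $|U(\xi)|\le3^{-\ell}\le1/\kappa$ and $|h(\xi)|\le1$. Suppose that $B=\sup|h|>1$. The supremum is then attained at some $\xi^\star\in[0,X]$. Since $h(0)=0$, Lemma~\ref{lem:angle} gives $\tau\xi^\star\ge\pi/2$, so $\xi^\star\ge2$. Slack provides an idle plane with $|\xi_k-\xi^\star|\le\sqrt\epsilon$. Lemmas~\ref{lem:angle} and~\ref{lem:stable} now give
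\[
B(1-\epsilon/6)\le B\cos(\tau\sqrt\epsilon)\le|h(\xi_k)|\le1+2\epsilon.
\]
As $\epsilon\le1/10$, this implies $B\le1+3\epsilon$.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:half}]
Let $0\le\xi\le\pi$. By Lemmas~\ref{lem:angle} and~\ref{lem:window}, and since $h(0)=0$,
\begin{equation}\label{eq:sine}
|h(\xi)|\le(1+3\epsilon)\sin\min(\tau\xi,\pi/2)\le(1+3\epsilon)(1+\epsilon)\sin(\xi/2).
\end{equation}
The second step uses the concavity of $y\mapsto\sin\min(y,\pi/2)$ on $[0,\infty)$. By \eqref{eq:window}, $U(\xi)\ge1-\epsilon/20$. Dividing by $U$ gives $|T(\xi)\eb|\le(1+5\epsilon)\sin(\xi/2)$, and Lemma~\ref{lem:stable} completes the proof.
\end{proof}

\paragraph{What if there is no bias?}
Let $\eb$ be any real unit vector, and put $\eta=|T(0)\eb|$, which measures the failure of \eqref{eq:shift} to first order. If $\eta\le1/3$, the proof of Lemma~\ref{lem:window} still gives $\xi^\star\ge2$, because $\tau\xi^\star\ge\arccos(1/3)>1.1$. The bound \eqref{eq:sine} gains an additive $\eta$. Therefore
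$|\eb^\top b_k|\le\big((1+5\epsilon)\sin(\xi_k/2)+3\eta\big)|b_k|$ for $\xi_k\le\pi$. For $\eta>1/3$ this inequality is trivial.

\begin{proof}[\bf Proof of Proposition~\ref{prop:wide}]
The logarithms of the non-zero sweeps have spacing $2\ln\theta/d$, and their range covers $[\ln2,\ln X]$. An interval of length $\sqrt\epsilon$ in $[2,X]$ has logarithmic length at least $\sqrt\epsilon/X$. It thus contains more than
$d\sqrt\epsilon/(2X\ln\theta)-1\ge\kappa W/\epsilon$ sweeps. At most $\kappa W/\epsilon$ planes are not idle.
\end{proof}

The same count gives the sufficient condition for $m$-density in Section~\ref{sec:bands}. There the spacing is at most $m^{-4}$. Each interval of length $1/m$ in $[2,m]$, and also $(1/(3m),1/m]$, lies in $(N/\theta,N]$ and has logarithmic length at least $m^{-2}+m^{-4}/2$ or more than $1$, respectively. For integer $m$, which we assume throughout, each therefore contains at least $m^2$ sweeps.

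\begin{proof}[\bf Proof of Proposition~\ref{prop:sharp}]
Take $n=2$ and one sequence with $x_0=(1,-1)$ and $x_N=(1,1)$. Put
\[
Y=\frac1{2\sqrt2}\ln\frac{\alpha_{N,N}}{\alpha_{N,0}},\qquad L=\tfrac12(1+\lambda-Y)^2.
\]
The vectors $u=x_N/\sqrt2$ and $b(\xi)=\frac12(1-e^{\ii\xi},1+e^{\ii\xi})$ have norm $1$. From \eqref{eq:kernel},
\[
Y=\sum_k\re\big((u^\top a_k)\,(b_k^*b(\xi_k))\big)\le W.
\]
The objective is therefore at least $\frac12(1+\lambda-Y)^2+\lambda Y$, which is smallest at $Y=1$. The choice $a_k=\sqrt{w_k}\,u$, $b_k=\sqrt{w_k}\,b(\xi_k)$ has $Y=W=1$. It is thus a global minimiser, and it has the stated shares. Finally, $Y$ is a linear function of $F$ of norm at most $\sqrt2$, which gives the value of $K$.
\end{proof}

\subsection{Where do the bands come from?}\label{app:bands}

\begin{lemma}\label{lem:zeros}
Let $S$ be even and of type $1$, with $0\le S\le1$ on $\R$ and $S(0)=1$. Then $S$ has at most $0.44\,\Omega$ distinct zeros in $[0,\Omega]$.
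\end{lemma}
\begin{proof}
Real zeros have even order and come in pairs $\pm\zeta$. If there are $J$ of them in $[0,\Omega]$, Jensen's formula on the circle of radius $e\Omega$ and (F1) give
$4J\le\frac1{2\pi}\int_0^{2\pi}e\Omega|\sin t|\,dt=2e\Omega/\pi$. Finally, $e/(2\pi)<0.44$.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:bands}]
Suppose there is a sequence of counterexamples with $\epsilon\to0$. For each one, put
\[
S_\epsilon(\xi)=1-(1+3\epsilon)^{-2}\,h(\xi)^\top h(-\xi).
\]
On $\R$ this equals $1-|h|^2/(1+3\epsilon)^2$. It is even, has type $1+\epsilon$, equals $1$ at $0$, and lies in $[0,1]$ by Lemma~\ref{lem:window}. By (F1), a subsequence converges locally uniformly to a function $S$ as in Lemma~\ref{lem:zeros}. By \eqref{eq:sine}, $S(\xi)\ge\cos^2(\xi/2)$ on $[0,\pi]$. So the set $Z$ of zeros of $S$ in $[0,\Omega]$ lies in $[\pi,\infty)$ and has at most $0.44\,\Omega$ points.

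Each counterexample then has a plane with $\xi_k\le\Omega$ and $\sigma_k\ge1-\epsilon$ that is not within $\delta$ of $Z$. Lemma~\ref{lem:stable} and \eqref{eq:window} give $S_\epsilon(\xi_k)\to0$. Any limit point of these sweeps is a zero of $S$ in $[0,\Omega]$ outside $Z$, a contradiction.
\end{proof}

Let $\Psi$ be the space of smooth real functions with compact support in $(0,1)$ and integral zero. Write $\hat\psi(\xi)=\int_0^1\psi(t)e^{\ii\xi t}dt$. A measure $\mu$ represents $\varphi$ exactly when
\begin{equation}\label{eq:test}
\re\int\hat\psi\,d\mu=\int_0^1\psi\varphi\qquad\text{for all }\psi\in\Psi.
\end{equation}

\begin{proof}[\bf Proof of Proposition~\ref{prop:minimal}]
\emph{Existence.} The even $2$-periodic extension of $\varphi$ is Lipschitz. Its cosine series therefore converges absolutely and gives a representing measure. So $\hat\psi\mapsto\int\psi\varphi$ is a bounded functional on a subspace of the real Banach space $C_0([0,\infty),\C)$. By \eqref{eq:test}, its bounded extensions are the representing measures. By the Hahn--Banach theorem, a minimiser exists and the functional has norm $\|\varphi\|_A$.

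\emph{Support.} Choose $\psi_j\in\Psi$ with $|\hat\psi_j|\le1$ on $\R$ and $\int\psi_j\varphi\to\|\varphi\|_A$. By (F1), a subsequence of $e^{-\ii\xi/2}\hat\psi_j$ converges locally uniformly to some $P$ of type $1/2$. It satisfies $P(0)=0$, and on $\R$ it satisfies $|P|\le1$ and $P(-\xi)=\overline{P(\xi)}$. For every minimiser $\mu$, dominated convergence in \eqref{eq:test} gives
$\re\int e^{\ii\xi/2}P\,d\mu=|\mu|([0,\infty))$.
Hence every minimiser is carried by the set $Z$ of positive zeros of $S(\xi)=1-P(\xi)P(-\xi)$. Lemma~\ref{lem:angle} gives $Z\subset[\pi,\infty)$, and Lemma~\ref{lem:zeros} gives the count.

\emph{Uniqueness.} Take the difference of two minimisers and add its conjugate reflection. This gives a finite measure $\gamma$ on $Z\cup-Z$ such that $\int e^{\ii\xi t}d\gamma$ equals a constant $C$ for $t\in[0,1]$. The Fourier transform of $\gamma'=e^{\ii\xi/2}\gamma-C\delta_0$ then vanishes on $[-\frac12,\frac12]$.

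We claim that $\int q\,d\gamma'=0$ for every $q$ of type $1/2$. For $0<\eta<1$, the function $q((1-\eta)\xi)\sinc^2(\eta\xi/4)$ is square integrable and has type $1/2$. By Paley--Wiener it is the Fourier transform of a function in $L^2[-\frac12,\frac12]$. Its integral against $\gamma'$ is thus zero by Fubini's theorem, and the claim follows as $\eta\to0$.

Write $S=|Q|^2$ by (F3). Since $Q$ vanishes on $Z\cup-Z$ but not at $0$, the choice $q=Q$ gives $C=0$. If $\zeta\in Z$ is a zero of $Q$ of order $j$, the choice $q(\xi)=Q(\xi)/(\xi-\zeta)^j$ gives $\gamma(\{\zeta\})=0$. The two minimisers are equal.
\end{proof}

We now show that a head which fits the target with nearly minimal weight has the stated spectrum. We measure the fit by
\[
\err(F)=\min_{v\in\R^n}\frac1N\sum_{r=1}^N\big\|F(r)-F^\star(r)-v\eb^\top\big\|_F^2.
\]

\begin{lemma}\label{lem:rigid}
Suppose that a sequence of heads has $N\to\infty$, $\err(F)\to0$ and $\limsup W\le\|\varphi\|_A+\|M\|_*$. Then the three limits of Theorem~\ref{thm:learn} hold.
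\end{lemma}
\begin{proof}
Put $\mu_N=\sum_ka_{k,0}\overline{b_{k,0}}\,\delta_{\xi_k}$. Then $|\mu_N|\le\nu^\pos$, and the top-left entry of $F(r)$ is $\re\int e^{\ii\xi r/N}d\mu_N$. It suffices to treat subsequences along which $\mu_N\to\mu$ and $\nu^\pos\to\nu$ against functions in $C_0$, and the masses of $\nu^\pos$ and $\nu^\sem$ converge. Note that $|\mu|\le\nu$.

For $\psi\in\Psi$, Poisson summation gives
\[
\frac1N\sum_{r=1}^N\psi(r/N)e^{\ii\xi r/N}=\sum_{j\in\mathbb Z}\hat\psi(\xi+2\pi jN)=\hat\psi(\xi)+o(1),
\]
uniformly for $0\le\xi\le N$. We integrate this against $\mu_N$ and take real parts. Since $\err(F)\to0$ and the minimising $v$ is bounded, we obtain \eqref{eq:test} in the limit. So $\mu$ represents $\varphi$, and
\begin{equation}\label{eq:poslower}
\lim\sum_kw_k^\pos\ge\nu([0,\infty))\ge|\mu|([0,\infty))\ge\|\varphi\|_A.
\end{equation}

Let $\chi(\xi)=\frac1N\sum_{r=1}^Ne^{\ii\xi r/N}$. The average of the bottom-right block of $F$ is $\sum_k\re(\chi(\xi_k)a_k'b_k'^*)$, and it tends to $M$. Taking nuclear norms,
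\begin{equation}\label{eq:semlower}
\|M\|_*\le\int|\chi|\,d\nu^\sem+o(1).
\end{equation}
Here $|\chi|\le1$. On $[0,2\pi]$, $|\chi|$ converges uniformly to $\sinc(\xi/2)$, and on $[2\pi,N]$ it is at most $\pi/\xi\le1/2$.

The upper bound on $W$ forces equality throughout \eqref{eq:poslower}, and forces the mass of $\nu^\sem$ to tend to $\|M\|_*$. Then \eqref{eq:semlower} gives $\nu^\sem\to\|M\|_*\delta_0$. Equality in \eqref{eq:poslower} and Proposition~\ref{prop:minimal} give $\mu=\mu_\varphi$ and $\nu=|\mu_\varphi|$, and show that no mass escapes to infinity. So $\mu_N$ and $\nu^\pos$ converge weakly.

Finally, let $r\le\Lambda N$. The top-left entry of $F(r)$ is $f_\varphi(r/N)+o(1)$ uniformly, by weak convergence and tightness. Since $\nu^\sem$ concentrates at $0$, the bottom-right block is uniformly within $o(1)$ of its value at $r=0$, and hence of $M$. The other two blocks have norm at most $2\sum_k(w_k^\pos w_k^\sem)^{1/2}$. This tends to zero by Cauchy--Schwarz, applied separately to $\xi_k\le1$ and $\xi_k>1$.
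\end{proof}

\begin{lemma}\label{lem:dense}
A stable, $m$-dense head with $W\le m$ has $\|T(\xi)\|\le1+3\kappa/m$ on $\{0\}\cup[2,m]$.
\end{lemma}
\begin{proof}
At least $m^2$ planes have sweep within $1/m$ of $\xi$, and one of them has $w_k\le1/m$. Apply Lemma~\ref{lem:stable} to that plane. By Lemma~\ref{lem:angle}, $\|T\|$ is $\kappa/2$-Lipschitz.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:learn}]
Implied constants depend only on the token distribution, $M$ and $\varphi$.

\emph{Convergence of the flow.} The objective is real analytic with compact sublevel sets. Bounded gradient trajectories of an analytic function converge to a critical point \citep{loj}. For a $C^1$ map with everywhere invertible differential, the points whose iterates converge to a fixed point with an eigenvalue of modulus above $1$ form a null set \citep{lee}. The time-one map of the flow is such a map. Its differential at a critical point is the exponential of minus the Hessian. So the limit is stable for almost every initialisation.

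\emph{The loss.} The function $L$ is convex in $F$. If $|x_j|\le R$, we may take $K=2R^4$, so $\kappa=O(1/\lambda)$. Let $y_r=x_N^\top(F(r)-F^\star(r))x_{N-r}$ for $0\le r\le N$. By Taylor's formula, the divergence in \eqref{eq:loss} is $\int_0^1(1-t)\Var_{p_t}(y)\,dt$, where $p_t$ is the softmax of the target logits plus $ty$. Suppose that both logit vectors have oscillation at most $B$. Then $p_t$ is within a factor $e^B$ of uniform, and so
\begin{equation}\label{eq:var}
\tfrac12e^{-B}\,\mathbb E\Var(y)\le L(F)\le\tfrac12e^{B}\,\mathbb E\Var(y),
\end{equation}
where $\Var(y)=\frac1{2(N+1)^2}\sum_{r,r'}(y_r-y_{r'})^2$. Write $\Delta=F-F^\star$. For distinct $r,r'\ge1$, the three tokens involved are independent and centred, so for a constant $c_0>0$,
\[
\mathbb E(y_r-y_{r'})^2\ge c_0\Big(|(\Delta(r)-\Delta(r'))\eb|^2+\|\Delta(r)(I-\eb\eb^\top)\|_F^2\Big).
\]
Summing over these pairs gives $\err(F)=O(\mathbb E\Var(y))$. Thus, for bounded kernels, $L(F)\to0$ implies $\err(F)\to0$.

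\emph{Stable heads have nearly minimal weight.} Convexity and $W=\langle G,F\rangle$ give, for every kernel $F'$,
\begin{equation}\label{eq:compare}
L(F)+\lambda W\le L(F')+\lambda\langle G,F'\rangle.
\end{equation}
Taking $F'=0$ shows that $W=O(1/\lambda)$. So eventually $W\le m$, and Lemma~\ref{lem:dense} applies with $\kappa/m=O(\lambda)$. Next take
\[
F'(r)=\diag\big(f_m(r/N),M\big),\qquad f_m(t)=\re\int(1-\xi/m)_+\,e^{\ii\xi t}\,d\mu_\varphi(\xi).
\]
Only sweeps in $[\pi,m]$ occur in $f_m$. By \eqref{eq:pair} and a singular value decomposition of $M$,
\[
\langle G,F'\rangle\le(1+o(1))\big(\|\varphi\|_A+\|M\|_*\big).
\]
The function $f_m$ is the convolution of $f_\varphi$ with the Fej\'er density $(1-\cos mt)/(\pi mt^2)$, which has mass at most $4/(\pi m\delta)$ outside $[-\delta,\delta]$. Take $\delta=m^{-2/3}$. Since $f_\varphi$ is bounded on $\R$ and Lipschitz on $[0,1]$, we get $|f_m-f_\varphi|=O(m^{-1/3})$ on $[\delta,1-\delta]$. The remaining points $r/N$ form a fraction $O(\delta)$, because $N\ge m-1$, and the difference there is $O(1)$. By \eqref{eq:var}, $L(F')=O(m^{-2/3})=o(\lambda)$.

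Now \eqref{eq:compare} gives $\limsup W\le\|\varphi\|_A+\|M\|_*$ and $L(F)\to0$. As $\|F\|\le W$ is bounded, $\err(F)\to0$, and Lemma~\ref{lem:rigid} applies.
\end{proof}

\begin{proof}[\bf Proof of Corollary~\ref{cor:deep}]
Since $T(0)\eb=0$ and $\kappa$ is bounded, $W=\langle G,F\rangle=\langle G,F^\star\rangle+o(1)=O(1)$. By \eqref{eq:pair},
\[
\langle G,F^\star\rangle\le\int\|T\|\,d|\mu_\varphi|+\|T(0)\|\,\|M\|_*.
\]
By Lemma~\ref{lem:dense} and $\|T\|\le\kappa$, the right-hand side is at most $\|\varphi\|_A+\|M\|_*+o(1)$. Lemma~\ref{lem:rigid} applies.
\end{proof}

\subsection{Does a learnt decay extend to longer contexts?}\label{app:decay}

To locate a band for all convex decays at once, we use one explicit test function.

\begin{lemma}\label{lem:rho}
Let $\rho(t)=60t(1-t)^2(3t-1)$ on $[0,1]$. Then $\int\rho=1$ and $\int|\rho|=23/9$. Every Lipschitz convex $\varphi$ has $\int\varphi\rho\le\varphi(1)$. Finally, $|1-\hat\rho(\xi)|\le1$ for $\xi\ge4\pi$.
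\end{lemma}
\begin{proof}
We have $\rho=\Phi''$ for $\Phi(t)=-t^3(1-t)(10-15t+6t^2)\le0$. Here $\Phi(0)=\Phi'(0)=\Phi(1)=0$, $\Phi'(1)=1$ and $\Phi'(1/3)=-7/9$, which gives both integrals. Integrating by parts twice, $\int\varphi\rho=\varphi(1)+\int\Phi\,d\varphi'\le\varphi(1)$.

Repeated integration by parts also gives $\hat\rho(\xi)=u\,(A+Be^{\ii\xi})$, where
\[
u=\frac{60}{\xi^2},\qquad
A=1-\frac{42}{\xi^2}-\ii\Big(\frac{10}\xi-\frac{72}{\xi^3}\Big),\qquad
B=-\frac{30}{\xi^2}+\ii\Big(\frac4\xi-\frac{72}{\xi^3}\Big).
\]
For $\xi\ge12.5$ we have $u\le0.384$, $\re A\ge0.73$, $|A|^2\le1.64$ and $|B|\le0.38$. Using $\sqrt{1+y}\le1+y/2$,
\[
|1-\hat\rho|\le1-u\re A+\tfrac12u^2|A|^2+u|B|\le1-u\,(0.73-0.32-0.38)<1.\qedhere
\]
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:decay}]
(i) The stated measure gives the cosine series of the triangle wave. So it represents $\varphi$, and its mass is $s/2$. Any representing measure $\mu$ has $s=\re\int(1-e^{\ii\xi})d\mu$, and hence total variation at least $s/2$. The claim follows from uniqueness in Proposition~\ref{prop:minimal}.

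(ii) Write $\varphi(t)=\bar\varphi+\sum_{j\ge1}c_j\cos(j\pi t)$. Then $c_j=\frac2{j\pi}\int_0^1(-\varphi')\sin(j\pi t)\,dt\ge0$, because $-\varphi'$ is non-negative and non-increasing. Therefore
\begin{equation}\label{eq:polya}
\|\varphi\|_A\le\sum_jc_j=\varphi(0)-\bar\varphi.
\end{equation}
Since $f_\varphi-\varphi$ is constant on $[0,1]$, Lemma~\ref{lem:rho} gives
\[
\varphi(0)-\varphi(1)\le f_\varphi(0)-\int_0^1f_\varphi\rho=\re\int(1-\hat\rho)\,d\mu_\varphi
\le\|\varphi\|_A+\frac{23}9\,|\mu_\varphi|\big([\pi,4\pi)\big).
\]
With \eqref{eq:polya}, the mass in $[\pi,4\pi)$ is at least $\frac9{23}(\bar\varphi-\varphi(1))$. At most five atoms lie there, and $9/115>1/13$.

By \eqref{eq:polya} again, $\int_0^1f_\varphi=f_\varphi(0)-(\varphi(0)-\bar\varphi)\le0$. All atoms have $\xi\ge\pi$, so the integral of $f_\varphi$ over any interval is at most $\frac2\pi\|\varphi\|_A$ in absolute value. These two bounds and \eqref{eq:polya} give the last claim.
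\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:fix}]
The flow converges as in Theorem~\ref{thm:learn}. After subtracting a term $v\eb^\top$, which changes neither the loss nor the claim, the kernel is
\[
F(r)=\sum_k\re\big(a_kb_k^*E(\xi_k,r/N)\big),\qquad
E(\xi,t)=\diag\big(c(\xi)(e^{\ii\xi t}-1),\ e^{\ii\xi t}I\big).
\]
Set $E(0,t)=\diag(\ii\pi t,I)$. For $0\le t\le\Lambda$ we have $\|E(\xi,t)\|\le\pi\Lambda$ for all $\xi\ge0$, and $\|E(\xi,t)-E(0,t)\|=O(\Lambda^2\xi)$ for $\xi\le\pi$.

\emph{Upper bound on the weight.} Put $\tilde T(\xi)=\sum_rG(r)\overline{E(\xi,r/N)}$. The kernel $H(r)=\re(uv^*E(\xi,r/N))$ has $\langle G,H\rangle=\re(u^*\tilde T(\xi)v)$ and $\|H\|\le\pi|u||v|$. The proof of Lemma~\ref{lem:stable} therefore gives $W=\langle G,F\rangle$ and $\|\tilde T(\xi_k)\|\le1+2\pi^2\kappa w_k$. So \eqref{eq:compare} holds, and eventually $W\le m$. Some plane then has $\xi_k\le1/m$ and $w_k\le1/m$, which gives $\|\tilde T(0)\|\le1+O(\kappa/m)=1+o(1)$.

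The target is $F^\star(r)=\re\big(\diag(\ii s/\pi,M)\,E(0,r/N)\big)$. Taking $F'=F^\star$ in \eqref{eq:compare} yields
\begin{equation}\label{eq:fixupper}
\limsup W\le s/\pi+\|M\|_*,\qquad L(F)\to0.
\end{equation}
Since $\|F\|\le\pi W$, we get $\err(F)\to0$.

\emph{All weight goes to sweep zero.} The bottom-right block has the same form as before, so \eqref{eq:semlower} holds. We test the top-left entry against $\psi_r=\frac{N+1}{2N}-\frac rN$, $1\le r\le N$, which sums to zero. This gives
\[
\frac s{12}\le\int h_N\,d\nu^\pos+o(1),\qquad
h_N(\xi)=\Big|\frac1N\sum_{r=1}^N\psi_r\,c(\xi)\big(e^{\ii\xi r/N}-1\big)\Big|.
\]
For $\xi>\pi$ we have $h_N\le\frac1N\sum_r|\psi_r|\to\frac14<\frac\pi{12}$. On $(0,\pi]$, $h_N$ converges uniformly to
\[
\frac\pi\xi\Big|\int_0^1(\tfrac12-t)e^{\ii\xi t}dt\Big|=\pi\Big|\int_0^1\frac{t(1-t)}2\,e^{\ii\xi t}dt\Big|.
\]
The right-hand side is continuous, equals $\pi/12$ at $\xi=0$, and is smaller elsewhere. So the mass of $\nu^\pos$ is at least $s/\pi-o(1)$. Together with \eqref{eq:semlower} and \eqref{eq:fixupper}, these bounds force $\nu^\pos\to(s/\pi)\delta_0$ and $\nu^\sem\to\|M\|_*\delta_0$.

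\emph{Extension.} We may now replace every $E(\xi_k,r/N)$ by $E(0,r/N)$, with total error $o(1)$ uniformly for $r\le\Lambda N$. Hence
\[
F(r)-\diag(-sr/N,M)=B_N\diag(r/N,I)+o(1)
\]
for real matrices $B_N$ that do not depend on $r$. The variance of $r/N$ over $1\le r\le N$ tends to $1/12$, so $\err(F)\to0$ forces $B_N\to0$.
\end{proof}

\section{Additional discussions}

\subsection{Comparison with published measurements}

Theorem~\ref{thm:learn} agrees with two findings of \citet{oka}: the band is located by $\theta$ and $N$, and rotation below it can be removed. Its bands have constant queries and keys, close to what \citet{jonasson} observes away from attention sinks. The dominant band of \citet{karypis} has sweep $2\pi/2.205\approx2.85$, where the sine in Theorem~\ref{thm:half} is $0.99$. Its profile is U-shaped, so it is not an instance of the linear decay in Theorem~\ref{thm:decay}(i). The band that \citet{barbero} analyse in their apostrophe head has sweep about $1.64$, where the sine is $0.73$. The law would not allow a constant key there, and they find that this key singles out the \texttt{BOS} token. These comparisons are illustrations, as we have not checked our hypotheses on those models.

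\subsection{Limitations of this work}

We report no experiments. Theorems~\ref{thm:half} and~\ref{thm:bands} hold at any width that provides slack, but the widths at which we guarantee slack or density are far above those in use. We treat an explicit squared-norm penalty, and do not cover the stationary points of AdamW or heads that normalise queries and keys. In a deep network, `content' means the input $z_j$ of the head, which may itself contain information about position. Theorem~\ref{thm:learn} does not cover targets with an attention sink, and Theorem~\ref{thm:fix} concerns linear decay only. Attention at a fixed offset, which uses the highest frequencies, lies outside the scaling limit of Theorem~\ref{thm:learn}.

\end{document}
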